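# Optimal Excess Risk Bounds against the Exact Bayesian Predictor for Variational Inference in Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference replaces the posterior by a Gaussian, and selects that Gaussian with an objective different from the predictive loss. This paper determines how much risk is lost as a result. We study latent Gaussian models with logistic-type likelihoods and bounded prior variance, including logistic regression and full or sparse Gaussian process classification. When the model is correct, the log loss of the unmodified variational predictor exceeds that of the best possible learner by at most a constant times the fourth moment of the ridge leverage. No further condition is placed on the dimension, the kernel or the input distribution. For evenly spread leverage the bound is $(d/n)^4$, where $d$ is the effective dimension and $n$ is the sample size. This rate is optimal among all learners that output a Gaussian. On the instance that proves optimality, every point estimator loses at least order $(d/n)^2$, and direct minimization of the predictive loss loses at least order $d/n$, whatever the weight of its regularizer. Under misspecification, the divergence between the exact and variational predictors is bounded by the fourth moment of the variational variance.

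## 1 Introduction

When a Bayesian model is correct, no learner has smaller expected log loss than the one that averages over the exact posterior. In practice the posterior is usually replaced by an approximation, often a Gaussian found by variational inference. It is natural to ask how much of the optimality survives, and whether what survives is more than a point estimate would provide.

Risk bounds for variational inference were obtained by PAC-Bayes arguments in [2, 9]. Building on [10], Sheth and Khardon [20] bounded the risk of the variational Bayesian predictor in latent Gaussian models (LGM) of dimension $M$. Their bound is agnostic, has order $M\log n/\sqrt n$, and holds against point estimates. They asked whether one can compete with Bayesian predictors, and whether an advantage over point estimates can be proved. They also suggested that minimizing the predictive loss directly might be preferable, a proposal analyzed further in [21]. Later work shows that approximate posteriors can retain the *rate* of exact inference [1, 15]. Such bounds are at least as large as the estimation error, typically $M/n$. They cannot detect the benefit of Bayesian averaging, which in fixed dimension has order $n^{-2}$ [12].

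A finer comparison is due to Katsevich and Rigollet [11]. For general smooth posteriors with $M^2\lesssim n$, they bound the total variation error of Gaussian variational inference by $M/\sqrt n$, and the standardized error of its mean by $(M/\sqrt n)^3$. For fixed $M$ their results point to an excess risk of order $n^{-4}$. However, the restriction on $M$ excludes high-dimensional regression and Gaussian processes (GP). Related bounds for the Laplace approximation require a power of the effective dimension to be small relative to $n$ [22], and limits of posterior marginals are known for high-dimensional random designs [19]. Rue et al. [18] argued heuristically that accuracy in LGM should depend on the ratio of effective dimension to sample size.

In this paper we bound the excess risk of variational inference against the exact Bayesian predictor in any dimension. Under a correct model the competitor is therefore an arbitrary learner. The general bound is Theorem 8. Together with the lower bounds of Theorem 12, it gives the following comparison on a logistic regression problem, for every $M$ and every $n\ge CM$.

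| Learner | Excess risk over the optimal learner |
|---|---|
| Direct loss minimization, any regularization weight | $\Omega(M/n)$ |
| Any point estimator | $\Omega((M/n)^2)$ |
| Any learner that outputs a Gaussian | $\Omega((M/n)^4)$ |
| Variational inference | $O((M/n)^4)$ |

The proof does not require the two posteriors to be globally close. We first force them to have the same mean, and show that their marginals then agree to second order in the marginal variances. A coupling argument removes the constraint on the mean. A leave-one-out expansion of the same accuracy then passes from training inputs to test inputs.

## 2 Preliminaries

### 2.1 Model, Predictors and Risk

After whitening, the prior is $p(w)=\mathcal N(0,I_M)$. The likelihood $p(y|f,x)$ depends on $w$ through $f=a(x)^Tw$. For an example $(x,y)$ write $\ell(f)=-\log p(y|f,x)$, and let $\sigma$ be the sigmoid function.

**Assumption 1.** For all $(x,y)$ we have $\|a(x)\|^2\le\kappa$, $\ell''>0$, and $|\ell^{(k)}|\le L\ell''$ for $k=3,4,5$.

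This is a form of generalized self-concordance [3]. It holds for logistic, Poisson and Gaussian likelihoods, and it is all that Section 3 needs. Section 4 also uses

**Assumption 2.** The labels are $y\in\{-1,1\}$, $|\ell'|\le L$, and both $\ell''(f)/\sigma'(f)$ and $p(y|f,x)/\sigma(yf)$ lie in $[1/L,L]$.

Both assumptions hold for $p(y|f)=\sigma(yf)$ and for the two-level model of Section 4.2. Throughout, $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants that depend only on $\kappa$ and $L$.

A distribution $q(w)$ predicts with $p_q(y|x)=\mathrm E_q[p(y|f,x)]$. Its risk is $r_{\rm Bay}(q)=\mathrm E_{(x,y)\sim D}[-\log p_q(y|x)]$. Let $\pi$ be the exact posterior given $S\sim D^n$, and define
$$K(q)=\mathrm E_x\,\mathrm{KL}\big(p_\pi(\cdot|x)\,\|\,p_q(\cdot|x)\big).$$

We call the model *correct* if $w$ is drawn from the prior, the inputs are i.i.d. from an arbitrary distribution independently of $w$, and the labels follow the likelihood. Then $p_\pi$ is the conditional law of the test label, so every learner $q=q(S)$ satisfies
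$$\mathrm{Excess}(q):=\mathrm E[r_{\rm Bay}(q)]-\mathrm E[r_{\rm Bay}(\pi)]=\mathrm E[K(q)]\ge0. \tag{1}$$
The same identity holds for predictors that are not of the form $p_q$.

The ridge leverage and the effective dimension are
$$\lambda_n(x)=a(x)^T\big(I+n\,\mathrm E[aa^T]\big)^{-1}a(x),\qquad d_{\rm eff}=n\,\mathrm E_x[\lambda_n(x)]\le M .$$

We allow $M=\infty$, which gives a GP with kernel $a(x)^Ta(x')$. Given finitely many inputs, the exact and variational posteriors equal the prior on the orthogonal complement of their features. Arguments about a fixed sample are therefore finite dimensional.

### 2.2 Variational and Direct Learners

Let $a_i=a(x_i)$. Subscripts on vectors and matrices denote evaluation at the inputs: $m_i=a_i^Tm$, $W_{ij}=a_i^TWa_j$, and $f_i=a_i^Tw$. The posterior is $\pi\propto e^{-U}$, where
$$U(w)=\tfrac12\|w\|^2+\sum_i\ell_i(f_i).$$

The variational learner $q^\star=\mathcal N(m,V)$ minimizes $\mathrm{KL}(q\|p)+\sum_i\mathrm E_q[\ell_i]$ over all Gaussians. Up to a constant, this objective is $\mathrm E_q[U]-\frac12\log\det V$. The problem is convex in the mean and Cholesky factor [6], and its solution satisfies [16]
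$$\mathrm E_{q^\star}[\nabla U]=0,\qquad V^{-1}=\mathrm E_{q^\star}[\nabla^2U]. \tag{2}$$
We use no tempering, smoothing or constraints.

The direct loss minimizer $q^\star_{\rm D}$ of [20] instead minimizes $\frac1\eta\mathrm{KL}(q\|p)-\sum_i\log p_q(y_i|x_i)$ over Gaussians, for some $\eta>0$.

## 3 Comparing the Posteriors on a Fixed Sample

In this section the sample is arbitrary. For positive weights $t=(t_j)$ let $W(t)=(I+\sum_jt_ja_ja_j^T)^{-1}$. For a point $\hat w$ define
$$\tau_i(\hat w)=\ell_i''(\hat w_i),\qquad g_i(\hat w)=W(\tau(\hat w))_{ii},\qquad \Xi(\hat w)=\sum_i\tau_i(\hat w)\,g_i(\hat w)^4 .$$

Let $\pi_{\hat w}\propto e^{\theta^Tw}\pi$ be the exponential tilt of $\pi$ with mean $\hat w$. It exists because $\pi$ has full support and an everywhere finite Laplace transform. Let $q_{\hat w}$ minimize the variational objective among Gaussians with mean $\hat w$. It satisfies the second equation of (2). These two distributions have nearly the same marginals (proof in the supplementary material):

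**Lemma 1.** *For every $\hat w$ there are $\varepsilon_i(\hat w)\ge0$ with $\sum_i\tau_i(\hat w)\varepsilon_i(\hat w)^2\lesssim\Xi(\hat w)$ such that the following holds. If $c_i$ and $v_i$ are the variances of $f_i$ under $\pi_{\hat w}$ and $q_{\hat w}$, then $c_i\asymp v_i\asymp g_i(\hat w)$, and*
$$|c_i-v_i|+\big|\mathrm E_{\pi_{\hat w}}(f_i-\hat w_i)^3\big|+g_i(\hat w)^2\lesssim\varepsilon_i(\hat w),\qquad \big|\mathrm E_{\pi_{\hat w}}[\ell_i']-\mathrm E_{q_{\hat w}}[\ell_i']\big|\lesssim\tau_i(\hat w)\varepsilon_i(\hat w).$$

The unconstrained means can differ substantially at some inputs, and the curvature can decay exponentially between them. The next lemma handles this one input at a time.

Call a real random variable $X$ *tame* if it is log-concave and $\mathrm E[e^{s(X-\mathrm EX)}]\le e^{\kappa s^2/2}$ for all $s$. Each $f_i$ is tame under $\pi_{\hat w}$ and under $q_{\hat w}$. Let $B(s,r)=\ell(s)-\ell(r)-\ell'(r)(s-r)$ be the Bregman divergence of $\ell$, and define $B_i$ and $B_U$ likewise for $\ell_i$ and $U$. We have (proof in the supplementary material):

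**Lemma 2.** *Let $X,Y,Z$ be tame with means $\bar X,\bar Y,\bar Y$, and let $X$ and $Y$ be coupled arbitrarily. Put $\tau=\ell''(\bar Y)$ and $\alpha=\mathrm E[\ell'(Y)]-\mathrm E[\ell'(Z)]$. Then*
$$\mathrm E[B(X,Y)]+\alpha(\bar X-\bar Y)\ \ge\ \frac1C\Big(B(\bar X,\bar Y)+\tau(\operatorname{Var}X-\operatorname{Var}Y)^2\Big)-C\frac{\alpha^2}{\tau}.$$

We apply the lemma to two couplings. The first expresses convexity of the variational objective along linear maps, as in [6, 13]. For any Gaussian $\mathcal N(\tilde m,\tilde V)$ and $z\sim\mathcal N(0,I)$, let
$$T=(\tilde V^{-1/2}V\tilde V^{-1/2})^{1/2},\qquad Y=\tilde m+\tilde V^{1/2}z,\qquad X=m+\tilde V^{1/2}Tz\sim q^\star .$$
Optimality of $q^\star$ gives $\mathrm E[U(X)-U(Y)]\le\log\det T\le\operatorname{tr}(T-I)$. Gaussian integration by parts turns this into
$$\mathrm E[B_U(X,Y)]\le-\mathrm E[\nabla U(Y)]^T(m-\tilde m)-\operatorname{tr}\Big[\big(\tilde V^{1/2}\mathrm E[\nabla^2U(Y)]\tilde V^{1/2}-I\big)(T-I)\Big]. \tag{3}$$

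The second coupling comes from the transport inequality of [4], in the form of [7, Proposition 1]. If $\rho\propto e^{-U_0}$ with $U_0$ smooth and convex, and $\rho'$ has a density, then some coupling of $X\sim\rho'$ and $Y\sim\rho$ satisfies
$$\mathrm E[B_{U_0}(X,Y)]\le\mathrm{KL}(\rho'\|\rho). \tag{4}$$

**Theorem 3 (Bound for a Fixed Sample).** *Let Assumption 1 hold. Let $\mu$ be the mean of $\pi$, $c_i=\operatorname{Var}_\pi(f_i)$, and $v_i=V_{ii}$. Then*
$$\|m-\mu\|^2+\sum_i\Big(B_i(m_i,\mu_i)+\tau_i(\mu)(v_i-c_i)^2\Big)\ \lesssim\ \Xi(\mu)\ \asymp\ \Xi(m)\ \asymp\ \sum_i\tau_i(m)v_i^4 .$$

*Proof.* The last relation follows from Lemma 1, since $q^\star=q_m$.

Apply (3) with $Y\sim q_\mu$, and write $\tilde v_i$ for the marginal variances of $q_\mu$. The trace term vanishes. Since $\mathrm E_\pi[\nabla U]=0$, we have $\mathrm E[\nabla U(Y)]=\sum_i\alpha_ia_i$ with $\alpha_i=\mathrm E_{q_\mu}[\ell_i']-\mathrm E_\pi[\ell_i']$. Hence
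$$\tfrac12\mathrm E\|X-Y\|^2+\sum_i\Big(\mathrm E[B_i(X_i,Y_i)]+\alpha_i(m_i-\mu_i)\Big)\le0. \tag{5}$$
Apply Lemma 2 to each summand, with $Z$ distributed as $f_i$ under $\pi=\pi_\mu$. By Lemma 1,
$$\|m-\mu\|^2+\sum_i\Big(B_i(m_i,\mu_i)+\tau_i(\mu)(v_i-\tilde v_i)^2\Big)\lesssim\sum_i\frac{\alpha_i^2}{\tau_i(\mu)}\lesssim\Xi(\mu). \tag{6}$$
Since $|\tilde v_i-c_i|\lesssim\varepsilon_i(\mu)$, the first inequality of the theorem follows.

If $|m_i-\mu_i|\ge1$, then $\tau_i(m)v_i^4\lesssim\tau_i(m)\lesssim B_i(m_i,\mu_i)$, by (11) in the supplementary material. Otherwise $\tau_i(m)v_i^4\lesssim\tau_i(\mu)\big(\tilde v_i^4+(v_i-\tilde v_i)^2\big)$, because all variances are at most $\kappa$. Summing and using (6) gives $\Xi(m)\lesssim\Xi(\mu)$.

For the converse, apply (4) to $X\sim\pi$ and $Y\sim\pi_m\propto e^{\theta^Tw}\pi$. This gives
$$\mathrm E[B_U(X,Y)]\le\mathrm{KL}(\pi\|\pi_m)+\mathrm{KL}(\pi_m\|\pi)=\theta^T(m-\mu).$$
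By (2), $\theta=\mathrm E_{\pi_m}[\nabla U]=\sum_i\alpha_ia_i$, now with $\alpha_i=\mathrm E_{\pi_m}[\ell_i']-\mathrm E_{q^\star}[\ell_i']$. Thus (5) holds with $m$ and $\mu$ exchanged. Repeating the argument, with $Z$ distributed as $f_i$ under $q^\star$, gives $\Xi(\mu)\lesssim\Xi(m)$. $\square$

Since $\sum_i\tau_i(m)v_i\lesssim M$, the bound is $O(M^4/n^3)$ whenever the variational variances are $O(M/n)$. The corresponding squared error bound in [11] is $M^6/n^3$, and it requires $M^2\lesssim n$.

## 4 Bounds on Excess Risk in LGM

Assumptions 1 and 2 hold throughout this section.

### 4.1 General Bounds Against the Exact Bayesian Predictor

Consider $n+1$ examples indexed by $0,\dots,n$, and let the notation of Section 3 refer to all of them. Let $\pi^{-i}$ and $q^{-i}$ be the exact and variational posteriors without example $i$. One-step leave-one-out formulas are well known for point estimates [17]. Here we need both posteriors to obey the same formula, with a second-order error (proof in the supplementary material):

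**Lemma 4.** *Fix $i$. Let $P(f)=p(1|f,x_i)$ and $\Phi(f,v)=P(f)+v\big(P'(f)\ell_i'(f)+\frac12P''(f)\big)$. Then*
$$p_{\pi^{-i}}(1|x_i)=\Phi(\mu_i,c_i)+O\big(\tau_i(\mu)\varepsilon_i(\mu)\big),\qquad p_{q^{-i}}(1|x_i)=\Phi(m_i,v_i)+O\big(\tau_i(m)\varepsilon_i(m)\big).$$
*The logits of these two probabilities are $\mu_i+O(1)$ and $m_i+O(1)$. Moreover, $\operatorname{Var}_{q^{-i}}(f_i)\asymp v_i$, and $\|\nabla\Phi(f,v)\|\lesssim\sigma'(f)$ for $0\le v\le\kappa$.*

**Theorem 5 (Bound for Arbitrary Distributions).** *Let $v(x)=a(x)^TVa(x)$ be the variational variance after $n\ge1$ examples. For every distribution $D$,*
$$\mathrm E_{S\sim D^n}[K(q^\star)]\lesssim\min\Big\{\mathrm E_{S,x}[v(x)^4],\ \frac{d_{\rm eff}}n\Big\}.$$

*Proof.* Let $K_i=\mathrm{KL}\big(p_{\pi^{-i}}(\cdot|x_i)\|p_{q^{-i}}(\cdot|x_i)\big)$. Suppose first that $|m_i-\mu_i|\le1$. Bounding KL by the $\chi^2$ divergence and using Lemma 4 gives
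$$K_i\lesssim B_i(m_i,\mu_i)+\tau_i(\mu)(v_i-c_i)^2+\tau_i(\mu)\varepsilon_i(\mu)^2+\tau_i(m)\varepsilon_i(m)^2 .$$

Suppose next that $|m_i-\mu_i|>1$. The KL divergence between Bernoulli laws is the Bregman divergence of $\log(1+e^f)$ between their logits, in reversed order. This function has second derivative $\sigma'\asymp\ell_i''$. By Lemma 4, (11) and (12),
$$K_i\lesssim B_i\big(m_i+O(1),\mu_i+O(1)\big)\lesssim B_i(m_i,\mu_i).$$

Lemma 1 and Theorem 3 now give $\sum_iK_i\lesssim\Xi(\mu)$ for every sample. By exchangeability,
$$\mathrm E[K(q^\star)]\lesssim\frac{\mathrm E[\Xi(\mu)]}{n+1}\asymp\frac{\mathrm E[\Xi(m)]}{n+1}\asymp\mathrm E[\tau_0(m)v_0^4]. \tag{7}$$
The first bound follows from $\tau_0\lesssim1$ and $v_0\asymp\operatorname{Var}_{q^{-0}}(f_0)$.

For the second bound, $\Xi(m)\le\kappa^3\operatorname{tr}[H(I+H)^{-1}]$, where $H=\sum_i\tau_i(m)a_ia_i^T\preceq C\sum_ia_ia_i^T$. This trace is monotone and concave in $H$, so its expectation is $O(d_{\rm eff})$. $\square$

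Pinsker's inequality converts this into an agnostic risk bound with a Bayesian competitor.

**Corollary 6.** *Let $\tilde r$ be the risk of the Bayesian predictor under a loss that is $\Lambda$-Lipschitz in the predicted probability, such as the square loss or the smoothed log loss of [20]. For every $D$,*
$$\mathrm E\,|\tilde r(q^\star)-\tilde r(\pi)|\lesssim\Lambda\,\big(\mathrm E[v(x)^4]\big)^{1/2}.$$

When the model is correct, the variances can be replaced by a quantity that does not involve the sample. Let $h_i=W(\mathbf 1)_{ii}$ be the empirical leverage scores. We have (proof in the supplementary material):

**Lemma 7.** $\mathrm E\sum_{i=0}^nh_i^4\lesssim(n+1)\,\mathrm E_x[\lambda_n(x)^4]$.

**Theorem 8 (Bound on Bayes Risk Against All Learners).** *If the model is correct then, for every dimension, input distribution and sample size,*
$$\mathrm{Excess}(q^\star)\ \le\ C\,\mathrm E_x[\lambda_n(x)^4].$$

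*Proof.* Let $W=W(\mathbf 1)$. Then $a_i=Wa_i+\sum_jW_{ij}a_j$ and $\|Wa_i\|^2+\sum_jW_{ij}^2=h_i$. By Cauchy–Schwarz, in the form (14),
$$g_i(\mu)\le\|Wa_i\|^2+\sum_jW_{ij}^2/\tau_j(\mu).$$
The right side is $h_i$ times a convex combination of $1$ and the numbers $1/\tau_j(\mu)\lesssim e^{|\mu_j|}$. The coefficients depend only on the inputs.

Under a correct model, $\mu_j$ is a conditional expectation of $f_j$. Jensen's inequality therefore gives
$$\mathrm E\big[e^{4|\mu_j|}\mid x_0,\dots,x_n\big]\le\mathrm E\big[e^{4|f_j|}\mid x_j\big]\le2e^{8\kappa}.$$
Hence $\mathrm E[\Xi(\mu)]\lesssim\mathrm E\sum_ih_i^4$. The result follows from (1), (7) and Lemma 7. $\square$

### 4.2 Applications to Specific Models

In this subsection the model is correct.

**GLM:** Let $\Sigma_a=\mathrm E[aa^T]$. Since $\lambda_n\le a^T\Sigma_a^+a/n$ almost surely, we obtain:

**Corollary 9.** *For logistic regression with $\mathrm E[(a^T\Sigma_a^+a)^4]\le(\rho M)^4$, we have $\mathrm{Excess}(q^\star)\lesssim(\rho M/n)^4$.*

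No independence of the features or bound on the condition number is needed.

**GP:** Suppose the kernel and the input distribution are invariant under a group acting transitively on the inputs. Then $\lambda_n$ is constant and equals $d_{\rm eff}/n$. This covers stationary kernels on a torus and dot-product kernels on a sphere, with uniform inputs.

**Corollary 10.** *For such GP classifiers, $\mathrm{Excess}(q^\star)\lesssim(d_{\rm eff}/n)^4$.*

For example, a fixed Matérn kernel of smoothness $\nu$ on the $k$-dimensional torus has eigenvalues of order $j^{-1-2\nu/k}$. Its effective dimension has order $n^{k/(2\nu+k)}$, so the excess risk is at most of order $n^{-8\nu/(2\nu+k)}$. This holds for every $\nu>0$, including the range $\nu<k/2$ where $d_{\rm eff}^2\gg n$.

**Sparse GP:** The two-level model of [20] draws $\tilde f\sim\mathcal N(f+b(x),s^2(x))$ independently for each example, and we take $p(y|\tilde f)=\sigma(y\tilde f)$. Here $w$ holds the whitened inducing variables and $s^2(x)$ is the residual variance. After $\tilde f$ is integrated out, $q^\star$ is the collapsed learner $q^\star_{\rm 2Bi}$ of [20]. We have (proof in the supplementary material):

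**Corollary 11.** *Suppose the kernel and $|b|$ are bounded by $\kappa$. In the two-level model, for any fixed inducing inputs, $\mathrm{Excess}(q^\star_{\rm 2Bi})\lesssim\mathrm E_x[\lambda_n^{\rm full}(x)^4]$, where $\lambda_n^{\rm full}$ is the leverage of the full kernel.*

The competitor here is the optimal learner for the two-level model.

## 5 Lower Bounds and Direct Loss Minimization

The variational objective is not the predictive loss, so one might hope to do better by choosing the Gaussian differently. The next theorem shows that only a constant factor can be gained in the worst case, and that the direct approach is much worse.

Consider correctly specified logistic regression in dimension $M$. Let $a(x)$ be $k$ times the $j$th basis vector, where $x=(j,k)$ is uniform on $\{1,\dots,M\}\times\{1,2,3\}$. Here $\kappa=9$ and $\lambda_n\le2M/n$, so Theorem 8 gives $\mathrm{Excess}(q^\star)\lesssim(M/n)^4$.

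**Theorem 12 (Lower Bounds).** *There is an absolute constant $N_0$ such that the following hold on this problem, for all $M\ge1$ and $n\ge N_0M$, with absolute implied constants.*

*(i) Every learner that outputs a Gaussian $q$ has $\mathrm{Excess}(q)\gtrsim(M/n)^4$.*

*(ii) Every learner that outputs a point estimate has excess risk $\gtrsim(M/n)^2$.*

*(iii) For every choice of $\eta>0$, even one that depends on the data, $\mathrm{Excess}(q^\star_{\rm D})\gtrsim M/n$.*

The proof is in the supplementary material. Its idea is that predictions at three scales reveal the mean, variance and third central moment of each coordinate. With $N=n/M$ examples per coordinate, the posterior variance has order $N^{-1}$ and the third moment has order $N^{-2}$. A point estimate misses the variance, and a Gaussian misses the third moment. Direct loss minimization uses its variance to fit sampling noise of order $N^{-1/2}$.

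## 6 Discussion

For logistic-type LGM, the results answer the two questions of [20] under a correct model. Variational inference competes with all learners, and there are problems on which it beats every point estimator. Its worst-case excess risk is also the smallest achievable by a Gaussian, up to a constant. Any advantage of direct loss minimization beyond $C\,\mathrm E[\lambda_n^4]$ must therefore come from misspecification.

Several limitations remain. The constants produced by the proof grow at least exponentially with $\kappa$. The lower bounds concern one family of problems, and particular designs may allow faster rates. Under misspecification we show that the variational predictor follows the exact one, but the exact one need not be optimal among Bayesian predictors. Finally, the analysis relies on convexity and self-concordance, so the probit likelihood and correlated topic models are not covered.

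## References

[1] P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 2020.

[2] P. Alquier, J. Ridgway, and N. Chopin. On the properties of variational approximations of Gibbs posteriors. *JMLR*, 2016.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[4] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.

[5] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[6] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.

[7] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. arXiv:1504.06147.

[8] G. Dehaene and S. Barthelmé. Bounding errors of expectation-propagation. *NIPS*, 2015.

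[9] P. Germain, F. Bach, A. Lacoste, and S. Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. *NIPS*, 2016.

[10] S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[11] A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 2024.

[12] F. Komaki. On asymptotic properties of predictive distributions. *Biometrika*, 1996.

[13] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

[14] L. Mackey, M. Jordan, R. Chen, B. Farrell, and J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 2014.

[15] I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

[16] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

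[17] K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*, 2020.

[18] H. Rue, S. Martino, and N. Chopin. Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *JRSS B*, 2009.

[19] M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[20] R. Sheth and R. Khardon. Excess risk bounds for the Bayes risk using variational inference in latent Gaussian models. *NIPS*, 2017.

[21] R. Sheth and R. Khardon. Pseudo-Bayesian learning via direct loss minimization with applications to sparse Gaussian process models. *AABI*, 2020.

[22] V. Spokoiny. Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038.

# Supplementary Material

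## A Details for Section 3

**Tame variables:** The Brascamp–Lieb inequality [5] states that, under a density proportional to $e^{-U_0}$ with $\nabla^2U_0\succ0$,
$$\operatorname{Var}(\psi)\le\mathrm E\big[\nabla\psi^T(\nabla^2U_0)^{-1}\nabla\psi\big]. \tag{8}$$
If $\nabla^2U_0\succeq I$, then $f_i$ has variance at most $\kappa$ under every exponential tilt. Marginals preserve log-concavity, so $f_i$ is tame. This applies to $\pi_{\hat w}$, and also to $q_{\hat w}$, whose covariance is at most $I$.

Let $X$ be tame and $u=X-\mathrm EX$. Moments of a log-concave variable are comparable (Borell's lemma). With Cauchy–Schwarz this gives, for fixed $k\ge0$ and any constant $C$,
$$\mathrm E[|u|^ke^{C|u|}]\lesssim(\operatorname{Var}X)^{k/2}. \tag{9}$$
Assumption 1 gives
$$e^{-L|s|}\le\ell''(r+s)/\ell''(r)\le e^{L|s|},\qquad\text{and hence}\qquad\mathrm E[\ell''(X)]\asymp\ell''(\mathrm EX). \tag{10}$$
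All Taylor remainders in Sections A and B are bounded using (9) and (10).

**Bregman divergences:** We have $B(s,r)=\int_r^s(s-u)\ell''(u)\,du$. By (10), $B(s,r)\asymp\ell''(r)(s-r)^2$ when $|s-r|\lesssim1$. Restricting the integral to within distance $1/2$ of either endpoint gives
$$B(s,r)\gtrsim\ell''(s)+\ell''(r)|s-r|\qquad\text{if }|s-r|\ge1. \tag{11}$$
For all $s$ and $r$ we also have
$$B\big(s+O(1),r+O(1)\big)\lesssim B(s,r)+\ell''(r). \tag{12}$$
To see this, bound the left side by a constant times the integral of $(1+|s-u|)\ell''(u)$ over an $O(1)$ enlargement of the interval between $r$ and $s$. The parts near the endpoints contribute $O\big(\ell''(s)+\ell''(r)(1+|s-r|)\big)$, and the rest contributes $O(B(s,r))$. Now use (11) if $|s-r|\ge1$, and (10) otherwise.

**Linear algebra:** Let $W=W(t)$. For any vector $b$ and scalars $\beta_j$,
$$\sum_jt_jW_{ij}^2\le W_{ii}\le\kappa, \tag{13}$$
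$$\Big\|W^{1/2}\Big(b+\sum_j\beta_ja_j\Big)\Big\|^2\le\|b\|^2+\sum_j\frac{\beta_j^2}{t_j}, \tag{14}$$
$$\Big\|W^{1/2}\Big(\sum_j\beta_ja_ja_j^T\Big)W^{1/2}\Big\|_F^2\le\sum_j\frac{\beta_j^2W_{jj}}{t_j}. \tag{15}$$
Inequality (13) follows from $\sum_jt_ja_ja_j^T\preceq W^{-1}$ and $W\preceq I$. For (14), pair the vector $b+\sum_j\beta_ja_j$ with an arbitrary $z$, and apply Cauchy–Schwarz with $z^TW^{-1}z=\|z\|^2+\sum_jt_j(a_j^Tz)^2$. For (15), the left side equals $\sum_{j,k}\beta_j\beta_kW_{jk}^2\le\sum_{j,k}(\beta_j^2/t_j)t_kW_{jk}^2$, and (13) applies.

Define
$$e_i(t)=W_{ii}^2+\sum_jt_jW_{ij}^2W_{jj}\ \le\ 2\kappa W_{ii}.$$
Cauchy–Schwarz, (13), and the inequality $W_{ii}W_{jj}^2\le(W_{ii}^3+2W_{jj}^3)/3$ give
$$\sum_it_i\Big(\sum_jt_jW_{ij}^2W_{jj}\Big)^2\le\sum_{i,j}t_it_jW_{ij}^2W_{ii}W_{jj}^2\le\sum_it_iW_{ii}^4 .$$
Therefore
$$\sum_it_ie_i(t)^2\le4\sum_it_iW_{ii}^4. \tag{16}$$

**Proof of Lemma 1 (Equal means):** Integration by parts and Brascamp–Lieb bounds were used to estimate one-dimensional posterior moments in [8]. We apply them to a direction adapted to each input.

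We suppress the argument $\hat w$, and unmarked expectations are under $\pi_{\hat w}$. Let $t_j=\mathrm E[\ell_j'']$ and $\tilde t_j=\mathrm E_{q_{\hat w}}[\ell_j'']$. Put $G=W(t)$ and $\tilde G=W(\tilde t)$, so that $\tilde G$ is the covariance of $q_{\hat w}$. By (10), $t_j\asymp\tilde t_j\asymp\tau_j$, and hence $G_{ii}\asymp v_i\asymp g_i$. Set $\varepsilon_i=e_i(t)+e_i(\tilde t)$. Then $g_i^2\lesssim\varepsilon_i$, and (16) gives $\sum_i\tau_i\varepsilon_i^2\lesssim\Xi$.

Define the centered variables
$$u_j=f_j-\hat w_j,\qquad r_j=\ell_j'(f_j)-\mathrm E[\ell_j']-t_ju_j,\qquad R_i=\sum_jG_{ij}r_j .$$
The gradient of the potential of $\pi_{\hat w}$ is
$$\nabla U-\mathrm E[\nabla U]=G^{-1}(w-\hat w)+\sum_jr_ja_j .$$
Integration by parts in the direction $Ga_i$ therefore gives
$$\mathrm E[(u_i+R_i)\psi]=\mathrm E[a_i^TG\nabla\psi].$$
For $\psi=u_i$ the right side is $G_{ii}$. For $\psi=u_i^2$ it is zero. For $\psi=R_i$ it is $\sum_jG_{ij}^2\mathrm E[\ell_j''-t_j]=0$. These three identities imply
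$$c_i=G_{ii}+\mathrm E[R_i^2],\qquad\mathrm E[u_i^3]=-\mathrm E[u_i^2R_i]. \tag{17}$$

By (8), and by (14) with weights $\ell_j''(f_j)$,
$$\mathrm E[R_i^2]\le\sum_jG_{ij}^2\,\mathrm E\Big[\frac{(\ell_j''-t_j)^2}{\ell_j''}\Big]=\sum_jt_jG_{ij}^2\Big(\mathrm E[\ell_j'']\,\mathrm E[1/\ell_j'']-1\Big).$$
Let $\tilde u_j$ be an independent copy of $u_j$. By symmetrization and (10), the last bracket is at most $\mathrm E[\cosh(L(u_j-\tilde u_j))]-1\lesssim c_j$. Thus
$$\mathrm E[R_i^2]\lesssim\sum_jt_jG_{ij}^2c_j .$$

We use this estimate twice. First, $c_j\le\kappa$ and (13) give $\mathrm E[R_i^2]\lesssim G_{ii}$, so $c_i\asymp G_{ii}$ by (17). Substituting this back gives $\mathrm E[R_i^2]\lesssim e_i(t)$. Now (17) yields
$$|c_i-G_{ii}|\lesssim e_i(t),\qquad|\mathrm E[u_i^3]|\lesssim G_{ii}\sqrt{e_i(t)}\le e_i(t).$$

By Taylor expansion, both $t_j$ and $\tilde t_j$ equal $\tau_j(1+O(g_j))$. The resolvent identity then gives
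$$|G_{ii}-v_i|=\Big|\sum_j(\tilde t_j-t_j)G_{ij}\tilde G_{ij}\Big|\lesssim\sum_j\tau_jg_j(G_{ij}^2+\tilde G_{ij}^2)\lesssim\varepsilon_i .$$

Finally, expand $\ell_i'$ around $\hat w_i$ to third order under both distributions. The constant and linear terms agree. The quadratic and cubic terms differ by $O(\tau_i\varepsilon_i)$, and the remainders are $O(\tau_ig_i^2)$. $\square$

**Proof of Lemma 2 (One input):** Write $\delta=\bar X-\bar Y$, and let $\mathcal L$ denote the left side of the claim. Then
$$\mathcal L=\mathrm E[\ell(X)]-\mathrm E[\ell(Y)]-\delta\,\mathrm E[\ell'(Z)]-\operatorname{Cov}(\ell'(Y),X-Y).$$
We have $\mathrm E[\ell(X)]\ge\ell(\bar X)$ and $\mathrm E[\ell(Y)]\le\ell(\bar Y)+C\tau$. The covariance is $O(\tau)$, because $\ell'(Y)$ has standard deviation $O(\tau)$ and $X-Y$ has standard deviation at most $2\sqrt\kappa$.

By (10), $\ell'(r+s)-\ell'(r)\le\ell''(r)(e^{Ls}-1)/L$ for all real $s$. Take $r=\bar Y+L\kappa/2$ and $s=Z-r$. Tameness then gives $\mathrm E[\ell'(Z)]\le\ell'(\bar Y+L\kappa/2)$. With the symmetric lower bound, we get $\mathrm E[\ell'(Z)]=\ell'(\bar Y+\zeta)$ for some $|\zeta|\le L\kappa/2$. Hence, by (12),
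$$\mathcal L\ge B(\bar X,\bar Y+\zeta)-B(\bar Y,\bar Y+\zeta)-C\tau\ge\tfrac1CB(\bar X,\bar Y)-C\tau .$$
The variances are at most $\kappa$, and $B(\bar X,\bar Y)\gtrsim\tau|\delta|$ for $|\delta|\ge1$. So the claim holds when $|\delta|$ exceeds a sufficiently large constant $C_0$.

Now let $|\delta|\le C_0$, and put $R=|X-\bar Y|+|Y-\bar Y|$. By (10), $B(X,Y)\ge\frac\tau2(X-Y)^2e^{-LR}$. Since $\mathrm E[(1+R)^2e^{LR}]\lesssim1$, Cauchy–Schwarz gives
$$\tau\big(\mathrm E[|X-Y|(1+R)]\big)^2\lesssim\mathrm E[B(X,Y)]. \tag{18}$$
This inequality is valid whenever $|\delta|\lesssim1$. Both $|\delta|$ and $|\operatorname{Var}X-\operatorname{Var}Y|$ are $O(\mathrm E[|X-Y|(1+R)])$. Therefore
$$\mathcal L\ge\frac\tau C\big(\delta^2+(\operatorname{Var}X-\operatorname{Var}Y)^2\big)-|\alpha\delta| .$$
Young's inequality and $B(\bar X,\bar Y)\asymp\tau\delta^2$ finish the proof. $\square$

## B Details for Section 4

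**Proof of Lemma 4 (Leaving one example out):** Take $i=0$. Examples with $a_j=0$ play no role in the sums below and are omitted.

For either label, the derivatives of $\ell$ of orders one to five are bounded. Differentiating $P$ and $1-P$, each of which has the form $e^{-\ell}$, gives
$$|P^{(k)}|\lesssim\min(P,1-P)\asymp\sigma'\qquad(1\le k\le4).$$
This proves the bound on $\nabla\Phi$.

*Exact posterior.* We have $\pi^{-0}\propto\rho\,\pi$, where $\rho=e^{\ell_0(f_0)-\ell_0(\mu_0)}$. By Jensen's inequality and Taylor expansion, $1\le\mathrm E_\pi[\rho]\le1+O(c_0)$.

The function $(P(f_0)-P(\mu_0))\rho$ vanishes at $\mu_0$, and its second derivative there is $P''+2P'\ell_0'$. Its derivatives up to order four are $O(\tau_0(\mu)e^{C|f_0-\mu_0|})$. Expanding to third order, using Lemma 1, and dividing by $\mathrm E_\pi[\rho]$ gives the first formula.

Since $|\log\rho|\le L|f_0-\mu_0|$, we also have $p_{\pi^{-0}}(y|x_0)\asymp\sigma(y\mu_0)$ for both labels. This gives the first claim about logits.

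*Variational posterior: crude bound.* Write $q^{-0}=\mathcal N(m',V')$ and $U^-=U-\ell_0$. Let $t_j=\mathrm E_{q^\star}[\ell_j'']$, so that $V=W(t)$. Let $\gamma=\mathrm E_{q^\star}[\ell_0']$ and $e=e_0(t)$. Then $e\le\varepsilon_0(m)$ and $v_0^2\le e\le2\kappa v_0$.

Apply (3) to $U^-$, with $X\sim q^{-0}$ and $Y\sim q^\star$. By (2), the right side equals $\mathrm E[\ell_0'(Y_0)(X_0-Y_0)]$. Hence
$$\tfrac12\mathrm E\|X-Y\|^2\le L\sqrt\kappa\,(\mathrm E\|X-Y\|^2)^{1/2}.$$
It follows that $|m_j'-m_j|\lesssim1$ for every $j$. So $\mathrm E_{q^{-0}}[\ell_j'']\asymp t_j$, and since $t_0a_0a_0^T\preceq CI$, we get $V'\asymp V$. This proves the remaining claims about the logit and the variance.

*Variational posterior: refined bound.* Apply (3) to $U^-$ again, now with $Y\sim\mathcal N(\tilde m,V)$ and $\tilde m=m+\gamma Va_0$. The mean at input $j$ has moved by $\gamma V_{0j}=O(1)$. Taylor expansion, (2), and the identity $a_0=Va_0+\sum_{j\ge0}t_jV_{0j}a_j$ give
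$$\mathrm E[\nabla U^-(Y)]=-\gamma t_0v_0a_0+\sum_{j\ge1}O(t_jV_{0j}^2)\,a_j,$$
$$\mathrm E[\nabla^2U^-(Y)]-V^{-1}=-t_0a_0a_0^T+\sum_{j\ge1}O(t_j|V_{0j}|)\,a_ja_j^T .$$
Use (14), (15) and $V_{0j}^2\le\kappa v_j$ for the sums, and bound the terms with $j=0$ directly. This shows that the right side of (3) is $O(\sqrt e\,\Gamma)$, where
$$\Gamma^2=\mathrm E\|V^{-1/2}(X-Y)\|^2=\|V^{-1/2}(m'-\tilde m)\|^2+\|T-I\|_F^2 .$$

Each $X_j-Y_j$ is Gaussian with bounded mean, so (18) gives $\mathrm E[B_j(X_j,Y_j)]\gtrsim t_j\mathrm E(X_j-Y_j)^2$. The prior term controls $t_0\mathrm E(X_0-Y_0)^2$. The left side of (3) is therefore $\gtrsim\Gamma^2$, and we conclude that $\Gamma^2\lesssim e$.

Let $d=m'-m$ and $\omega_j=V'_{jj}-v_j$. We have $\|V^{-1/2}d\|^2\lesssim v_0+e\lesssim v_0$ and $\|T^2-I\|_F^2\lesssim e$. Also $\omega_j^2\le v_j\|(T^2-I)V^{1/2}a_j\|^2$. Consequently
$$d_j^2\lesssim v_0v_j,\qquad\sum_jt_jd_j^2\lesssim v_0,\qquad\sum_jt_j\omega_j^2/v_j\lesssim e,\qquad|\omega_0|\lesssim v_0\sqrt e\le e. \tag{19}$$

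Subtract the first equation of (2) for $q^\star$ from the one for $q^{-0}$. Since
$$\mathrm E_{q^{-0}}[\ell_j']-\mathrm E_{q^\star}[\ell_j']=t_jd_j+O\big(t_j(d_j^2+|\omega_j|)\big),$$
we obtain
$$V^{-1}d=(\gamma+t_0d_0)a_0+\sum_{j\ge1}O\big(t_j(d_j^2+|\omega_j|)\big)a_j .$$
Multiply by $a_0^TV$. Cauchy–Schwarz and (19) give
$$|d_0-\gamma v_0|\lesssim v_0^2+\Big(\sum_jt_jV_{0j}^2v_j\Big)^{1/2}\Big(\sum_jt_j\frac{d_j^4+\omega_j^2}{v_j}\Big)^{1/2}\lesssim e .$$
We also have $\gamma=\ell_0'(m_0)+O(v_0)$. So under $q^{-0}$ the variable $f_0$ is Gaussian, with mean $m_0+v_0\ell_0'(m_0)+O(e)$ and variance $v_0+O(e)$. Expanding $P$ gives the second formula. $\square$

**Proof of Lemma 7 (Leverage):** It suffices to treat finite $M$. For $M=\infty$, truncate the features in an eigenbasis of $\mathrm E[aa^T]$ and use bounded convergence.

Let $N=n+1$ and $b_i=(I+N\mathrm E[aa^T])^{-1/2}a_i$. Put $\Lambda_i=\|b_i\|^2\le\lambda_n(x_i)\le\kappa$. Define $Z_i=b_ib_i^T-\mathrm E[b_0b_0^T]$ and $Z=\sum_iZ_i$. Then $h_i=b_i^T(I+Z)^{-1}b_i$.

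Let $\Pi$ project onto the eigenspaces of $Z$ with eigenvalue below $-1/2$. Then $h_i\le2\Lambda_i+r_i$, where $r_i=b_i^T\Pi(I+Z)^{-1}b_i\in[0,\kappa]$. Since $\sum_ib_ib_i^T\preceq I+Z$,
$$\sum_ir_i\le\operatorname{rank}\Pi\le64\operatorname{tr}Z^6,\qquad\text{and hence}\qquad\sum_ih_i^4\lesssim\sum_i\Lambda_i^4+\operatorname{tr}Z^6 .$$

For independent centered symmetric matrices, the noncommutative Rosenthal inequality [14, Corollary 7.4] gives, with an absolute constant,
$$\mathrm E\operatorname{tr}Z^6\lesssim\operatorname{tr}\Big[\Big(\sum_i\mathrm E[Z_i^2]\Big)^3\Big]+\sum_i\mathrm E\operatorname{tr}Z_i^6 .$$
The second term is $O(N\mathrm E[\Lambda_0^6])=O(N\mathrm E[\Lambda_0^4])$.

For the first term, $\sum_i\mathrm E[Z_i^2]\preceq A:=N\mathrm E[\Lambda_0b_0b_0^T]$. Every unit vector $z$ has $N\mathrm E[(z^Tb_0)^2]\le1$. Hölder's inequality then gives $(z^TAz)^3\le N\mathrm E[\Lambda_0^3(z^Tb_0)^2]$. Summing over an eigenbasis of $A$ yields $\operatorname{tr}A^3\le N\mathrm E[\Lambda_0^4]$. $\square$

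**Proof of Corollary 11 (Sparse GP):** We verify the assumptions for $y=1$; the other label is symmetric. Here $\ell(f)=-\log\mathrm E[\sigma(f+\xi)]$, where $\xi\sim\mathcal N(b,s^2)$ and $(b,s)$ ranges over a compact set. The bounds $|\ell'|\le1$ and $\mathrm E[\sigma(f+\xi)]\asymp\sigma(f)$ follow from $|(\log\sigma)'|\le1$.

For the curvature, write $\ell(f)=F_+(e^{-f})=-f+F_-(e^f)$, where
$$F_+(z)=-\log\mathrm E\Big[\frac1{1+ze^{-\xi}}\Big],\qquad F_-(z)=-\log\mathrm E\Big[\frac{e^\xi}{1+ze^\xi}\Big].$$
Both functions are smooth on $[0,1]$, with derivatives jointly continuous in $(z,b,s)$, and $F_\pm'(0)>0$. Hence $|\ell^{(k)}|\lesssim e^{-|f|}$ for $2\le k\le5$, and $\ell''\asymp e^{-|f|}$ for large $|f|$, uniformly in $(b,s)$.

It remains to bound $\ell''$ from below on a compact range of $f$. It is positive when $s=0$. When $s>0$, we have $\ell''=(s^2-\operatorname{Var}(\tilde f\mid y,f))/s^4$, which is positive by (8). Joint continuity and compactness give a uniform lower bound. So both assumptions hold, with $L$ depending only on $\kappa$.

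Finally, $\lambda_n(x)$ is the supremum of $\phi(x)^2/(\|\phi\|^2+n\mathrm E[\phi^2])$ over nonzero $\phi$ in the reproducing kernel Hilbert space. The sparse model restricts $\phi$ to a subspace, so $\lambda_n\le\lambda_n^{\rm full}$. The claim follows from Theorem 8. $\square$

## C Details for Section 5

**Proof of Theorem 12 (Lower bounds):** Let $N=n/M$. Asymptotic statements are as $N\to\infty$, uniformly in $M$.

The posterior factorizes over coordinates. Fix one coordinate and call it $w$. Let $\mu$ and $c$ be its posterior mean and variance, and let $\mathcal N(m,v)$, with $v\ge0$, be the learner's marginal. In this section subscripts index the three scales. Define
$$s(w)=(\sigma(w),\sigma(2w),\sigma(3w)),\qquad\Psi(m,v)=\mathrm E_{\mathcal N(m,v)}[s],\qquad\Delta=\|\Psi(m,v)-\mathrm E_\pi[s]\| .$$
By (1) and Pinsker's inequality, the excess risk is at least $\frac23\mathrm E[\Delta^2]$, averaged over coordinates.

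*A good event.* As $w\to\infty$, the $r$th derivative of $\sigma(kw)$ is $(-1)^{r-1}k^re^{-kw}(1+o(1))$. By the Vandermonde determinant, $s',s'',s'''$ are linearly independent for all large $w$. Fix a closed unit interval $J\subset[2,\infty)$ on which they are independent.

Let $N_k$ be the number of examples with this coordinate and scale $k$, and let $\hat p_k$ be their fraction of positive labels. The posterior potential is
$$U(w)=\tfrac12w^2+\sum_kN_k\big(\log(1+e^{kw})-\hat p_kkw\big).$$
Let $\mathcal A$ be the event that $\mu\in J$ and that $N/6\le N_k\le N/2$ for each $k$.

We have $N_k=N/3+O_P(\sqrt N)$ and $\mathrm E[\mu^2]\le1$, so Lemma 1 gives $c=O_P(1/N)$. Given the data, the true coordinate $w^*$ has law $\pi$, so $w^*-\mu=O_P(N^{-1/2})$. Thus $\mathcal A$ differs from $\{w^*\in J\}$ by an event of vanishing probability. In particular, $\Pr(\mathcal A)\gtrsim1$ for large $N$. We now work on $\mathcal A$.

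*Posterior moments.* Let $u=w-\mu$ and $U_r=U^{(r)}(\mu)$. Then $U_2\asymp-U_3\asymp N$ and $c\asymp1/N$, and $\mathrm E_\pi|u|^r\lesssim N^{-r/2}$ by (9). Insert
$$U'(w)=U_1+U_2u+\tfrac12U_3u^2+O(N|u|^3)$$
into the identities $\mathrm E_\pi[U']=0$ and $\mathrm E_\pi[u^rU']=r\,\mathrm E_\pi[u^{r-1}]$, taking $r=1,3,2$ in that order. This gives
$$U_1=-\tfrac12U_3c+O(N^{-1/2}),\qquad U_2c=1+O(N^{-1/2}),$$
$$\mathrm E_\pi[u^4]=3c^2+O(N^{-5/2}),\qquad U_2\,\mathrm E_\pi[u^3]=-U_3c^2+O(N^{-3/2}).$$
Therefore $\mathrm E_\pi[u^3]\asymp N^{-2}$ for large $N$. A fourth-order expansion of $s$ yields
$$\mathrm E_\pi[s]=\Psi(\mu,c)+\tfrac16\mathrm E_\pi[u^3]\,s'''(\mu)+O(N^{-5/2}). \tag{20}$$

*Excluding distant Gaussians.* Let $z=2\sigma(w)-1$ and $z_0=2\sigma(\mu)-1\ge3/4$. Then $2\sigma(2w)-1=2z/(1+z^2)$. The tangent to this function of $z$ at $z_0$ exceeds the function by
$$\varphi(w)=\frac{2(z-z_0)^2\big((1-z_0^2)z+2z_0\big)}{(1+z_0^2)^2(1+z^2)}\ \asymp\ \min\{1,(w-\mu)^2\}.$$
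The function $\varphi$ is affine in $s(w)$, with bounded coefficients. Hence
$$\mathrm E_{\mathcal N(m,v)}[\varphi]\le\mathrm E_\pi[\varphi]+O(\Delta)\lesssim N^{-1}+\Delta .$$
For a Gaussian variable $\xi$, the Paley–Zygmund inequality gives $\mathrm E[\min(1,\xi^2)]\asymp\min(1,\mathrm E[\xi^2])$. So if $N$ is large and $\Delta\le\Delta_0$, for a small absolute constant $\Delta_0$, then
$$(m-\mu)^2+v\lesssim N^{-1}+\Delta .$$

*Parts (i) and (ii).* The map $\Psi$ has bounded second derivatives on $\mathbb R\times[0,\infty)$, and its Jacobian at $(\mu,0)$ is $(s'(\mu),\frac12s''(\mu))$. For $\Delta\le\Delta_0$, equation (20) therefore gives
$$\begin{aligned}\Psi(m,v)-\mathrm E_\pi[s]={}&(m-\mu)s'(\mu)+\tfrac12(v-c)s''(\mu)-\tfrac16\mathrm E_\pi[u^3]s'''(\mu)\\&+O\Big(N^{-5/2}+\sqrt{N^{-1}+\Delta}\,\big(|m-\mu|+|v-c|\big)\Big).\end{aligned}$$
The three vectors are uniformly independent on $J$. For small $\Delta_0$ and large $N$ the remainder can be absorbed. So on $\mathcal A$, for every $(m,v)$,
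$$\Delta>\Delta_0\qquad\text{or}\qquad\Delta\gtrsim|m-\mu|+|v-c|+N^{-2}. \tag{21}$$
This gives $\Delta\gtrsim N^{-2}$ in general, and $\Delta\gtrsim c\gtrsim N^{-1}$ when $v=0$. Parts (i) and (ii) follow.

*Part (iii).* The direct loss depends on the covariance only through its diagonal. By Hadamard's inequality the optimal covariance is diagonal, so the objective separates over coordinates. Stationarity in $v$ reads
$$\mathcal T:=\sum_kN_k(\Psi_k-\hat p_k)\frac{\partial_v\Psi_k}{\Psi_k(1-\Psi_k)}=\frac{1/v-1}{2\eta}.$$
Suppose $\Delta\le\epsilon N^{-1/2}$, where $\epsilon\le1$ is a constant to be chosen. By (21), $|m-\mu|+v=O(N^{-1/2})$. Hence $v<1$ for large $N$, and $\mathcal T>0$ whatever the value of $\eta$.

Let $\beta_k=\frac12k^2(1-2\sigma(kw^*))$. Uniformly over such $(m,v)$, the fraction in the sum defining $\mathcal T$ equals $\beta_k+o_P(1)$. Also $\sigma(k\mu)-\hat p_k=O_P(N^{-1/2})$ and $\mathrm E_\pi[s]=s(\mu)+O(1/N)$. Therefore
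$$\mathcal T=\sum_kN_k\beta_k(\sigma(k\mu)-\hat p_k)+O(\epsilon\sqrt N)+o_P(\sqrt N).$$

We have $\sum_kN_kk(\sigma(k\mu)-\hat p_k)=U_1-\mu=O(1)$. We may thus replace $\beta_k$ by $\tilde\beta_k=\beta_k-\gamma k$, with $\gamma=\gamma(w^*)$ chosen so that $\sum_k\tilde\beta_kk\sigma'(kw^*)=0$. With this choice the term linear in $\mu-w^*$ is $o_P(\sqrt N)$, and so
$$\frac{\mathcal T}{\sqrt N}=\frac1{\sqrt N}\sum_kN_k\tilde\beta_k\big(\sigma(kw^*)-\hat p_k\big)+O(\epsilon)+o_P(1).$$

The vector $\tilde\beta$ is nonzero, because $\beta_k/k$ is not constant in $k$. Given $w^*\in J$, the first term is therefore asymptotically centered normal, with variance bounded away from zero. It is below $-1$ with probability bounded away from zero. For a small absolute $\epsilon$ this contradicts $\mathcal T>0$, outside an event of vanishing probability.

Hence $\Delta>\epsilon N^{-1/2}$ with probability bounded away from zero, simultaneously for all $\eta$. This proves (iii). $\square$
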